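\documentclass[a4paper]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\load}{load}

\title{Trust Regions with Direct Search for All Weighted Sums:\\ Convergence and Optimal Evaluation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study derivative-free methods that switch between trust-region (TR) steps and direct search (DS). Li and Kannan proved that such a method drives the gradient of one smooth objective to zero, and left the multiobjective case open. We give a TR--DS method for $m$ smooth nonconvex objectives in $n$ variables. The gradient limit holds along the whole sequence of iterates, with no assumption on the models and no cap on the number of switches. In addition, the method finds an $\epsilon$-stationary point of \emph{every} weighted sum of the objectives. This takes $O(n\epsilon^{-2})$ evaluations in total for $m\le2$, $O(n\epsilon^{-2}\log^2(1/\epsilon))$ for $m=3$, and $O(n\epsilon^{-(m-1)})$ for $m\ge4$. Apart from the logarithmic factor for $m=3$, these orders are optimal, even among randomized algorithms. For $m\ge3$ the lower bound already holds for strongly convex objectives. The main ingredient is a deterministic rule for choosing which weight to solve next.
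\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) deals with functions that can be evaluated but not differentiated, such as the output of a simulation or the validation error of a trained model. Many of these problems have several objectives $f_1,\dots,f_m$. A common approach is to minimize the weighted sum $f_w=\sum_iw_if_i$ for many weights $w$ and to let the user choose among the results.

Model-based and search-based solvers can be combined for this purpose. Berahas, Sohab and Vicente~\cite{BSV} alternate finite-difference steps with direct search. Li and Kannan~\cite{LK} call a direct search after a failed trust-region step. Their main result~\cite[Theorem~4.6]{LK} is that $\|\nabla f(\x_k)\|\to0$ for a single objective. It relies on fully linear models, bounded model Hessians and Cauchy decrease, the algorithm caps the number of switches, and no rate is given. Their experiments use grids of weights for two and three objectives, but the multiobjective analysis is left open.

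For one objective, the complexity is well understood. Finite-difference methods need $O(n\epsilon^{-2})$ evaluations~\cite{G}, which is optimal in high dimension~\cite{PTJ,XY}. Recent bounds for interpolation-based methods are in~\cite{CSS}. With several objectives, one approximately Pareto critical point can be found in $O(\epsilon^{-2})$ iterations~\cite{FVV,CDGR}. Guarantees for methods that compute many trade-offs are weaker. The bound for direct multisearch is $O(|L(\epsilon)|\epsilon^{-2m})$ iterations, where $|L(\epsilon)|$ measures the size of its list, and it certifies one point of that list~\cite{CDGR}. The closest work to ours is that of Bergou, Diouane and Kungurtsev~\cite{BDK}. They analyze warm starts across a grid of weights, using strong convexity and second derivatives.

\paragraph{Motivation:}
Serving all weights to accuracy $\epsilon$ takes a grid of about $\epsilon^{-(m-1)}$ weights. Running an optimal single-objective method at each one costs $O(n\epsilon^{-(m+1)})$. Warm starts do not help every run in the nonconvex case, since a small change of weight can set off a long descent. The cost has to be bounded over all runs together. Along a fixed path through the grid, each change of weight can raise the current value by order $\epsilon$. This leads to $O(n\epsilon^{-m})$ for $m\ge2$.

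Our starting point is that $f_w(\x)$ is linear in $w$. If the weights moved as a martingale, changing the weight would not raise the value at all on average. The problem then becomes one of covering the grid by a walk with little drift. We make this idea precise, and deterministic, by means of an electrical network on the unsolved weights.

\paragraph{Contributions:}
\begin{itemize}
\item We prove the gradient limit of~\cite{LK} for any number of objectives, and we obtain stationarity uniformly over all weights (Theorem~\ref{thm:main}). The models are arbitrary and the number of switches is unlimited. For this we modify the iteration of~\cite{LK}: steps must give sufficient decrease, and the poll ends with a pattern move.
\item We bound the total descent needed to solve any finite set of weights (Proposition~\ref{prop:descent}). This gives the evaluation bounds in Table~\ref{tab:compare}.
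\item We prove an $\Omega(n\epsilon^{-(m-1)})$ lower bound (Theorem~\ref{thm:lower}). With the known single-objective bound, it shows that the optimal exponent of $1/\epsilon$ is $\max\{2,m-1\}$.
\end{itemize}
For $m=1$ our evaluation bound has the known order. We know of no earlier method that attains the optimal exponent for all weighted sums of nonconvex objectives.

\begin{table}[h]
\centering\small
\caption{Guarantees for smooth nonconvex objectives, with $m$ fixed.}
\label{tab:compare}
\begin{tabular}{l|l|l|l}
\hline
\textbf{Method} & \textbf{Objectives} & \textbf{Guarantee} & \textbf{Evaluations}\\
\hline
TR--DS~\cite{LK} & $m=1$ & gradient limit & no bound\\
\cite{G} at each grid weight & any $m$ & all weights & $O(n\epsilon^{-(m+1)})$\\
\hline
Theorem~\ref{thm:main} & $m\le2$ & gradient limit, all weights & $O(n\epsilon^{-2})$\\
 & $m=3$ & gradient limit, all weights & $O(n\epsilon^{-2}\log^2(1/\epsilon))$\\
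 & $m\ge4$ & gradient limit, all weights & $O(n\epsilon^{-(m-1)})$\\
\hline
Lower bound~\cite{PTJ,XY} & any $m$, large $n$ & one weight & $\Omega(n\epsilon^{-2})$\\
Theorem~\ref{thm:lower} & $m\ge2$ & all weights & $\Omega(n\epsilon^{-(m-1)})$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:conv} proves convergence and the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:concl} lists the remaining questions.

\section{Problem setup and basic definitions}\label{sec:setup}

We are given $F=(f_1,\dots,f_m):\R^n\to\R^m$ and a starting point $\x_0$. One evaluation returns the vector $F(\x)$. Except in Section~\ref{sec:lower}, we subtract constants so that $F(\x_0)=0$. Unmarked norms are Euclidean. For a real function $g$ on a finite set, $\osc g=\max g-\min g$.

\subsection{Multi-objective optimization}
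Let $\W=\{w\in\R^m: w\ge0,\ \sum_iw_i=1\}$ and $f_w=\sum_iw_if_i$. We put $d=m-1$ and write $\bar w=(w_1,\dots,w_d)\in[0,1]^d$. Then
\begin{equation}\label{eq:affine}
f_w(\x)=f_m(\x)+\sum_{i=1}^d w_i\big(f_i(\x)-f_m(\x)\big).
\end{equation}
A point $\x$ is \emph{Pareto critical} if $\nabla f_w(\x)=0$ for some $w\in\W$.

\begin{definition}[Stationary front]
An $\epsilon$-stationary front is a map $\hat\x:\W\to\R^n$ with finite range such that $\|\nabla f_w(\hat\x(w))\|\le\epsilon$ for every $w\in\W$.
\end{definition}
For $m=1$ this is an $\epsilon$-stationary point. It is a first-order notion. It does not assert global optimality, or that every Pareto optimal point is approximated.

\subsection{Direct search}
At a point $\x$ with radius $\Delta$ and weight $w$, we poll the points $\x+\delta e_i$, $1\le i\le n$, where $\delta=\Delta/\sqrt n$. We then form
\begin{equation}\label{eq:pattern}
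\gamma_i=\frac{f_w(\x+\delta e_i)-f_w(\x)}{\delta},\qquad \x^{\rm pat}=\x-\Delta\frac{\gamma}{\|\gamma\|},
\end{equation}
with $\x^{\rm pat}=\x$ if $\gamma=0$. Simplex gradients in pattern search~\cite{CV}, difference steps that shrink with $\sqrt n$~\cite{G}, and sufficient decrease tests~\cite{KLT} are all established devices.

\section{Algorithm}\label{sec:alg}

The algorithm stores its accepted iterates in an archive $\mathcal A$. From the current archive it computes
\[
V(w)=\min_{\x\in\mathcal A}f_w(\x),\qquad \beta=\max_{\x\in\mathcal A}\max_i|f_i(\x)-f_m(\x)|.
\]
For $m\ge3$, the next weight is found by adding a price to $V$. We define these prices first.

\paragraph{Networks and Prices:}
Let $U\subset\W$ be a finite set with $|U|\ge2$.

\begin{definition}[Network]
A network on $U$ assigns a number $c_{vw}=c_{wv}\ge0$ to each pair of distinct weights. Its Laplacian and energy are
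\[
(\Lap g)(v)=\sum_{w\ne v}c_{vw}\big(g(v)-g(w)\big),\qquad
\mathcal E(g)=g^T\Lap g=\sum_{\{v,w\}}c_{vw}\big(g(v)-g(w)\big)^2 .
\]
Its load is
\[
\load(c)=\sum_{v\in U}b(v),\qquad b(v)=\Big\|\sum_{w\ne v}c_{vw}(\bar v-\bar w)\Big\|_1 .
\]
Its resistance is the least $R$ such that $(\osc g)^2\le R\,\mathcal E(g)$ for all $g:U\to\R$, and is infinite if there is no such $R$. A network is optimal if it has the least resistance among networks of load one.
\end{definition}

The load measures the drift of the random walk with jump rates $c_{vw}$. The resistance is the largest effective resistance between two nodes, a quantity known to control cover times~\cite{CRRST}. By duality of the $\ell_1$ and $\ell_\infty$ norms,
\begin{equation}\label{eq:load}
\load(c)=\max_{p:U\to[-1,1]^d}\ \sum_{\{v,w\}}c_{vw}(p_v-p_w)^T(\bar v-\bar w)\ \ge\ \sum_{\{v,w\}}c_{vw}\|\bar v-\bar w\|^2 .
\end{equation}
An optimal network is found from a semidefinite program, as in other resistance design problems~\cite{GBS}. Writing $\mathbf 1_v$ for the indicator of $v$, the program is
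\[
\max\ \alpha\quad\text{subject to}\quad c\ge0,\quad\load(c)\le1,\quad \Lap\succeq\alpha(\mathbf 1_v-\mathbf 1_w)(\mathbf 1_v-\mathbf 1_w)^T\ \ \text{for all } v\ne w.
\]
It needs no evaluation of $F$. By~\eqref{eq:load} the admissible $c$ form a compact set, so the maximum is attained. Lemma~\ref{lem:network} shows that it is positive. By scaling, a maximizer then has load exactly one.

Finite resistance means that the pairs with $c_{vw}>0$ form a connected graph. For nonempty $P\subseteq U$, let $\mu_P$ be the uniform probability vector on $P$. The \emph{price} $\pi_P:U\to\R$ of an optimal network is the unique solution of
\begin{equation}\label{eq:price}
\Lap\pi_P=b-\mu_P,\qquad\sum_{v\in U}\pi_P(v)=0 .
\end{equation}
When $|U|=1$ we set $\pi_P=0$.

\paragraph{Algorithm:}
A \emph{run} is a sequence of TR--DS iterations at one weight. A \emph{stage} performs one run for each weight of a grid. The index $k$ counts all iterations, and $w^k$ is the weight in use at iteration $k$.

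\begin{itemize}
\item Step 1: \textbf{Initialization.} Choose $\Delta_0>0$, $\sigma>0$, $\eta_1\in(0,1)$, and evaluation budgets $K_{\rm tr}\ge1$ and $K_{\rm ds}\ge0$. Set $\mathcal A=\{\x_0\}$ and $j=k=0$.

\item Step 2: \textbf{Stage $j$.} Set $r_j=2^{-j}\Delta_0$ and $W_j=\W\cap2^{-j}\mathbb Z^m$. Let the set of pending weights be $P=W_j$.

\item Step 3: \textbf{Weight Selection.} If $m\le2$, take the $w\in P$ with the smallest $w_1$. If $m\ge3$, the stage is divided into \emph{rounds}. A round begins by fixing $U=P$ and an optimal network on $U$, and it lasts for $\lceil|U|/2\rceil$ runs. Before each of these runs, take
\begin{equation}\label{eq:select}
w\in\arg\min_{v\in P}\ \big\{V(v)+\beta\,\pi_P(v)\big\}
\end{equation}
with the current $V$, $\beta$ and $P$. For every $m$, start the run from $\x_k\in\arg\min_{\x\in\mathcal A}f_w(\x)$ with $\Delta_k=r_j$.

\item Step 4: \textbf{TR Phase.} Using at most $K_{\rm tr}$ evaluations, build any model $q_k$ of $f_w$, choose any step with $\|\mathbf s_k\|\le\Delta_k$, and evaluate $F(\x_k+\mathbf s_k)$. If
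\[
f_w(\x_k)-f_w(\x_k+\mathbf s_k)\ge\max\big\{\eta_1\big(q_k(\x_k)-q_k(\x_k+\mathbf s_k)\big),\ \sigma\Delta_k^2\big\},
\]
accept this point and go to Step 6. Otherwise switch to Step 5.

\item Step 5: \textbf{DS Phase.} Evaluate at most $K_{\rm ds}$ arbitrary search points within distance $\Delta_k$ of $\x_k$. Also evaluate the poll points and the pattern point~\eqref{eq:pattern} for $(\x_k,\Delta_k)$. Accept the best of all these points if it lowers $f_w$ by at least $\sigma\Delta_k^2$.

\item Step 6: \textbf{Update.} Apply one of the following cases, increasing $k$ by one before continuing.
\begin{itemize}
\item \textbf{Successful} (a point was accepted): call it $\x_{k+1}$, add it to $\mathcal A$, set $\Delta_{k+1}=2\Delta_k$, and go to Step 4.
\item \textbf{Unsuccessful, $\Delta_k>r_j$:} set $\x_{k+1}=\x_k$ and $\Delta_{k+1}=\Delta_k/2$, and go to Step 4.
\item \textbf{Unsuccessful, $\Delta_k=r_j$:} end the run, set $\hat\x_j(w)=\x_k$, and delete $w$ from $P$. If $P\ne\emptyset$, go to Step 3. Otherwise increase $j$ by one and go to Step 2.
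\end{itemize}
\end{itemize}

We extend the output of stage $j$ to $\W$ by $\hat\x_j(w)=\hat\x_j(w')$. Here $w'\in W_j$ is given by $w'_i=2^{-j}\lfloor2^jw_i\rfloor$ for $i\le d$.

For $m=1$, each stage starts from the last iterate with half the last radius. The algorithm is then a single TR--DS sequence that doubles its radius on success and halves it on failure.

\section{Convergence analysis}\label{sec:conv}

We first bound the cost of a run in terms of its descent. We then bound the resistance of optimal networks, and use this to control the total descent of a stage.

\subsection{Preliminaries and Assumptions}

\begin{assumption}[Lipschitz gradients and bounded values]\label{ass}
Each $f_i$ has an $L$-Lipschitz gradient on $\R^n$. There is $B>0$ such that $|f_i(\x)-f_i(\x_0)|\le B$ for all $i$ and all $\x$ in
\[
\Omega=\{\x: f_i(\x)\le f_i(\x_0)\text{ for at least one }i\}.
\]
\end{assumption}

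For $m=1$ the second condition says that $f$ is bounded below. For any $m$ it holds if the initial level sets are bounded. The assumption is in force throughout this section. The algorithm knows neither $L$ nor $B$.

Every archived point satisfies $f_w(\x)\le0$ for some $w\in\W$, so $\mathcal A\subset\Omega$. Moreover $f_i\ge-B$ on all of $\R^n$, which gives $\|\nabla f_i(\x)\|^2\le2L(f_i(\x)+B)$. Hence, at all times,
\begin{equation}\label{eq:bounds}
-B\le V\le0,\qquad0\le\beta\le2B,\qquad\|\nabla f_i(\x)\|\le2\sqrt{LB}\quad(\x\in\mathcal A).
\end{equation}
The proofs below use smoothness only within the trust regions, and bounds on values and gradients only on $\mathcal A$. They therefore also apply when, as in~\cite{LK}, the objectives are bounded and have Lipschitz gradients on a bounded set containing these regions. In that case $2\sqrt{LB}$ is replaced by a bound on the gradients over that set.

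The \emph{descent} $D$ of a run at $w$ is the total decrease of $f_w$ during the run. The run starts at a minimizer over the archive, so $D$ is also the decrease of $V(w)$. In particular, $0\le D\le B$.

\begin{lemma}[One run]\label{lem:run}
Let $\kappa=\sigma+3L/2$. Consider a run of stage $j$ with weight $w$ and descent $D$.
\begin{itemize}
\item[(a)] The run ends after at most $1+2D/(\sigma r_j^2)$ iterations.
\item[(b)] Every unsuccessful iteration satisfies $\|\nabla f_w(\x_k)\|\le\kappa\Delta_k$.
\item[(c)] Every iteration satisfies $\|\nabla f_w(\x_k)\|\le(\kappa+L)\max\{r_j,2\sqrt{D/\sigma}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The radius starts at $r_j$ and never falls below it. Thus there are at most $D/(\sigma r_j^2)$ successful iterations, and no more halvings than doublings. The only other iteration is the last one.

(b) Write $\mathbf g=\nabla f_w(\x_k)$. Since $\nabla f_w$ is $L$-Lipschitz, each entry of $\gamma-\mathbf g$ is at most $L\delta/2$ in absolute value. So $\|\gamma-\mathbf g\|\le L\Delta_k/2$, which settles the case $\gamma=0$. Otherwise, rejection of the pattern point gives
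\[
-\sigma\Delta_k^2<f_w(\x^{\rm pat})-f_w(\x_k)\le-\Delta_k\frac{\mathbf g^T\gamma}{\|\gamma\|}+\frac L2\Delta_k^2\le-\Delta_k\|\gamma\|+L\Delta_k^2 .
\]
Hence $\|\gamma\|\le(\sigma+L)\Delta_k$ and $\|\mathbf g\|\le\kappa\Delta_k$.

(c) Let $k'\ge k$ be the first unsuccessful iteration from $k$ onward. The radii double in between, so the steps from $\x_k$ to $\x_{k'}$ have total length at most $\Delta_{k'}$. By (b), $\|\nabla f_w(\x_k)\|\le(\kappa+L)\Delta_{k'}$. If $\Delta_{k'}>r_j$, an earlier iteration of the run succeeded with radius $\Delta_{k'}/2$, and so $D\ge\sigma\Delta_{k'}^2/4$.
\end{proof}

\subsection{Networks of Small Resistance}

For $d\ge2$ and $\ell\ge1$, define
\[
R_\ell=\begin{cases}100\,d^2(1+\log\ell),&d=2,\\ 100\,d^2\,\ell^{1-2/d},&d\ge3.\end{cases}
\]
We show that any $\ell$ weights carry a network of load one and resistance at most $R_\ell$. This generality is needed because the weights left after a round can form a very irregular set. The first lemma adapts the classical potential estimate for Sobolev functions~\cite[Section~7.8]{GT}.

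\begin{lemma}\label{lem:osc}
Let $d\ge2$, and let $S\subset Q=[-1,1]^d$ have $\ell$ points. If $h=(h_1,\dots,h_J):\R^d\to\R^J$ is $1$-Lipschitz, then
\[
\sum_{\nu=1}^J\big(\osc h_\nu|_S\big)^2\le0.96\,R_\ell .
\]
\end{lemma}

\begin{proof}
By mollification we may assume that $h$ is smooth. Let $Y$ be uniform on $Q$, and put
\[
A_\nu(y,t)=\mathbb E\,h_\nu\big(y+t(Y-y)\big),\qquad\rho=\ell^{-1/d},\qquad I=\int_\rho^1t^{1-d}\,dt .
\]
Since $\|Y-y\|\le2\sqrt d$ for $y\in S$, Jensen's inequality gives
\begin{equation}\label{eq:near}
\sum_\nu\max_{y\in S}\big(h_\nu(y)-A_\nu(y,\rho)\big)^2\le\sum_{y\in S}\mathbb E\big\|h(y)-h\big(y+\rho(Y-y)\big)\big\|^2\le4d\ell\rho^2 .
\end{equation}
Now fix $y\in S$. The cubes $Q_t=y+t(Q-y)$, $0<t\le1$, increase with $t$, lie in $Q$, and have volume $(2t)^d$. Differentiating $A_\nu$ in $t$ yields
\[
|A_\nu(y,1)-A_\nu(y,\rho)|\le2\sqrt d\int_Q\|\nabla h_\nu\|\,\psi,\qquad\text{where}\quad\psi=\int_\rho^1(2t)^{-d}\,\mathbf 1_{Q_t}\,dt .
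\]
Because the cubes are nested, $\int_Q\psi^2=2\int_\rho^1(2t)^{-d}(t-\rho)\,dt\le2^{1-d}I$. Also $\sum_\nu\|\nabla h_\nu\|^2=\sum_{i\le d}\|\partial_ih\|^2\le d$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:far}
\sum_\nu\max_{y\in S}\big(A_\nu(y,1)-A_\nu(y,\rho)\big)^2\le4d\cdot2^{1-d}I\cdot2^dd=8d^2I .
\end{equation}
The number $A_\nu(y,1)$ does not depend on $y$, so $\osc h_\nu|_S\le2\max_{y\in S}|h_\nu(y)-A_\nu(y,1)|$. With \eqref{eq:near} and \eqref{eq:far}, we obtain
\[
\sum_\nu\big(\osc h_\nu|_S\big)^2\le32\,d\,\ell^{1-2/d}+64\,d^2I .
\]
Finally, $I=\frac12\log\ell$ if $d=2$, and $I\le\ell^{1-2/d}$ if $d\ge3$.
\end{proof}

The next proof uses Minty's change of variables for monotone maps~\cite{M}. It also uses Kirszbraun's theorem~\cite{K}: a $1$-Lipschitz map from a subset of $\R^d$ to $\R^J$ has a $1$-Lipschitz extension to $\R^d$.

\begin{lemma}\label{lem:network}
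Let $d\ge2$. Every set $U\subset\W$ of $\ell\ge2$ weights carries a network of load one and resistance at most $R_\ell$.
\end{lemma}

\begin{proof}
Consider the vectors $\big((g(v)-g(w))^2\big)_{\{v,w\}}$, where $g:U\to[0,1]$ and $\osc g=1$. Their convex hull $\mathcal T$ is compact. We claim that for every $t\in\mathcal T$ and every $p:U\to[-1,1]^d$, some pair $v\ne w$ satisfies
\begin{equation}\label{eq:claim}
R_\ell\,t_{vw}\ge(p_v-p_w)^T(\bar v-\bar w).
\end{equation}
Suppose not. Write $t_{vw}=\sum_{\nu=1}^J\lambda_\nu(g_\nu(v)-g_\nu(w))^2$ as a convex combination with $\osc g_\nu=1$. Put $y_v=(\bar v+p_v)/2\in[-1,1]^d$. Since $a^Ta'\le\|a+a'\|^2/4$ for all vectors $a,a'$, every pair satisfies
\[
\sum_\nu R_\ell\lambda_\nu\big(g_\nu(v)-g_\nu(w)\big)^2<(p_v-p_w)^T(\bar v-\bar w)\le\|y_v-y_w\|^2 .
\]
Thus the points $y_v$ are distinct, and the map $y_v\mapsto\big(\sqrt{R_\ell\lambda_\nu}\,g_\nu(v)\big)_\nu$ is $1$-Lipschitz. Extend it by Kirszbraun's theorem. Lemma~\ref{lem:osc} then gives $R_\ell=\sum_\nu R_\ell\lambda_\nu\le0.96R_\ell$. This contradiction proves~\eqref{eq:claim}.

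Now let $c$ range over the probability vectors on pairs, and consider
\[
\sum_{\{v,w\}}c_{vw}\big[R_\ell\,t_{vw}-(p_v-p_w)^T(\bar v-\bar w)\big].
\]
This is bilinear in $c$ and $(t,p)$, and both range over compact convex sets. By~\eqref{eq:claim} and the minimax theorem, one $c$ makes it nonnegative for all $(t,p)$. By~\eqref{eq:load}, this $c$ satisfies $R_\ell\,\mathcal E(g)\ge\load(c)>0$ whenever $\osc g=1$. Dividing $c$ by its load gives the required network.
\end{proof}

\subsection{Total Descent and the Main Theorem}

\begin{lemma}[One round]\label{lem:round}
Let $m\ge3$. In a round with $|U|=\ell$, the descents of the runs sum to at most $8BR_\ell$.
\end{lemma}

\begin{proof}
For $\ell=1$ this follows from $D\le B$. Let $\ell\ge2$ and write $R=R_\ell$. By Lemma~\ref{lem:network}, the network of the round has resistance at most $R$.

\emph{Size of the prices.} Suppose that $g$ has sum zero and $\Lap g=\mu-\mu'$ for probability vectors $\mu,\mu'$. Then
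\[
(\osc g)^2\le R\,g^T(\mu-\mu')\le R\osc g,
\]
so $\|g\|_\infty\le\osc g\le R$. The vector $b$ is a probability vector, so this applies to~\eqref{eq:price}. For $w\in P$ and $|P|\ge2$ we also have
\[
\Lap\big(\pi_{P\setminus\{w\}}-\pi_P\big)=\mu_P-\mu_{P\setminus\{w\}}=\frac{\mathbf 1_w-\mu_{P\setminus\{w\}}}{|P|}.
\]
Consequently
\begin{equation}\label{eq:pricebounds}
\|\pi_P\|_\infty\le R,\qquad\|\pi_{P\setminus\{w\}}-\pi_P\|_\infty\le R/|P| .
\end{equation}

\emph{A minimum principle.} We show that the weight chosen in~\eqref{eq:select} minimizes $V+\beta\pi_P$ over all of $U$. Fix $\x\in\mathcal A$ and let $g(v)=f_v(\x)+\beta\pi_P(v)$. By~\eqref{eq:affine} and the definitions of $b$ and $\beta$, the Laplacian of $v\mapsto f_v(\x)$ is at least $-\beta b$. With~\eqref{eq:price}, this gives $(\Lap g)(v)\ge0$ for all $v\in U\setminus P$.

If such a $v$ minimizes $g$, every term of $(\Lap g)(v)$ is nonpositive, and hence zero. All neighbors of $v$ then minimize $g$ as well. The network is connected, so $g$ has a minimizer in $P$. Taking the minimum over $\x\in\mathcal A$ proves the assertion.

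\emph{Summation.} Number the runs of the round by $t=1,\dots,q$, where $q=\lceil\ell/2\rceil$. Let $v_t$ and $D_t$ be the weight and descent of run $t$. Let $V_t,\beta_t,P_t,\pi_t$ be the data just before it. By the minimum principle,
\[
\Phi_t:=\min_U(V_t+\beta_t\pi_t)=V_t(v_t)+\beta_t\pi_t(v_t).
\]
We have $V_{t+1}(v_t)=V_t(v_t)-D_t$, and $\beta_t$ is nondecreasing. For $t<q$, \eqref{eq:bounds} and \eqref{eq:pricebounds} give
\[
\Phi_{t+1}\le V_{t+1}(v_t)+\beta_{t+1}\pi_{t+1}(v_t)\le\Phi_t-D_t+(\beta_{t+1}-\beta_t)R+\frac{2BR}{|P_t|}.
\]
Here $|P_t|\ge\ell/2$ and $q-1\le\ell/2$. Summing yields $\sum_{t<q}D_t\le\Phi_1-\Phi_q+4BR$. Since $V_1\le0$ and $\pi_1$ has sum zero, $\Phi_1\le0$. Also $\Phi_q\ge-B-2BR$ and $D_q\le B$. The total is at most $2B+6BR\le8BR$.
\end{proof}

\begin{proposition}[One stage]\label{prop:descent}
Suppose a stage is carried out on an arbitrary set of $K$ weights. The descents of its runs sum to at most $4000\,m^2B\,\Theta_m(K)$, where
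\[
\Theta_m(K)=\begin{cases}1,&m\le2,\\(1+\log K)^2,&m=3,\\K^{1-2/(m-1)},&m\ge4.\end{cases}
\]
\end{proposition}

\begin{proof}
For $m=1$ there is a single run, with $D\le B$. For $m=2$, let $v_1,\dots,v_K$ be the weights in the order chosen, and define $V_t$ and $D_t$ as above. By~\eqref{eq:affine},
\[
V_{t+1}(v_{t+1})\le V_{t+1}(v_t)+2B(\bar v_{t+1}-\bar v_t)=V_t(v_t)-D_t+2B(\bar v_{t+1}-\bar v_t).
\]
Summing and using $V_1(v_1)\le0$ and $V_K(v_K)-D_K\ge-B$ gives $\sum_tD_t\le3B$.

For $m\ge3$, round $i=0,1,\dots$ starts with at most $2^{-i}K$ weights, and Lemma~\ref{lem:round} applies. If $d=2$, there are at most $1+\log_2K$ rounds, each contributing at most $8BR_K$. If $d\ge3$, the total is at most $8BR_K\sum_{i\ge0}2^{-i/3}\le40BR_K$.
\end{proof}

This proposition does not depend on Steps 4 and 5. It holds for any monotone solver that is started from the best archived point.

\begin{theorem}\label{thm:main}
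Suppose Assumption~\ref{ass} holds, and let $E=(\sigma+3L/2)\Delta_0+4(m-1)\sqrt{LB}$. For any choice of models, TR steps and search points, the following hold.
\begin{itemize}
\item[(i)] Along the whole sequence of iterations,
\[
\lim_{k\to\infty}\|\nabla f_{w^k}(\x_k)\|=0 .
\]
In particular, every accumulation point of the iterates is Pareto critical.
\item[(ii)] For every stage $j$,
\[
\sup_{w\in\W}\|\nabla f_w(\hat\x_j(w))\|\le2^{-j}E .
\]
\item[(iii)] For every $\epsilon\in(0,E]$, an $\epsilon$-stationary front is produced within
\[
C_m\,(n+K_{\rm tr}+K_{\rm ds})\Big(1+\frac{B}{\sigma\Delta_0^2}\Big)\,\Gamma_m(E/\epsilon)
\]
evaluations. Here $C_m$ depends only on $m$, and
\[
\Gamma_m(t)=\begin{cases}t^2,&m\le2,\\t^2\log^2(2t),&m=3,\\t^{m-1},&m\ge4.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:run}(a) every stage is finite, so $j\to\infty$ as $k\to\infty$.

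(i) Let $V^j$ be the function $V$ at the start of stage $j$. These functions are nonincreasing in $j$, bounded below, and $B$-Lipschitz in the $\ell_1$ norm on the compact set $\W$. Hence they converge uniformly to a limit $V^\infty$. Every run of stage $j$ has descent at most $\|V^j-V^\infty\|_\infty$, which tends to zero. Since also $r_j\to0$, Lemma~\ref{lem:run}(c) gives the limit. The statement on accumulation points follows from the compactness of $\W$ and the continuity of the gradients.

(ii) The rounded weight satisfies $\|w-w'\|_1\le2d\,2^{-j}$. The run at $w'$ ends with an unsuccessful iteration of radius $r_j$. By Lemma~\ref{lem:run}(b) and~\eqref{eq:bounds},
\[
\|\nabla f_w(\hat\x_j(w'))\|\le\kappa r_j+2\sqrt{LB}\,\|w-w'\|_1\le2^{-j}E .
\]

(iii) We have $|W_j|\le2^{(j+1)d}$. By Lemma~\ref{lem:run}(a) and Proposition~\ref{prop:descent}, the number of iterations in stage $j$ is at most
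\[
|W_j|+\frac{8000\,m^2B}{\sigma\Delta_0^2}\,4^j\,\Theta_m(|W_j|)\le C_m'\Big(1+\frac{B}{\sigma\Delta_0^2}\Big)\Gamma_m(2^j),
\]
where $C_m'$ depends only on $m$. By (ii), it suffices to complete the stages up to $j_\epsilon=\lceil\log_2(E/\epsilon)\rceil$. The numbers $\Gamma_m(2^j)$ grow by a factor of at least four per stage, so their sum up to $j_\epsilon$ is at most $\frac43\Gamma_m(2E/\epsilon)$. This is at most $\Gamma_m(E/\epsilon)$ times a constant depending on $m$. Each iteration uses at most $K_{\rm tr}+K_{\rm ds}+n+1$ evaluations, and the bound follows.
\end{proof}

For $m=1$, part (i) is the conclusion of~\cite[Theorem~4.6]{LK}. If $K_{\rm tr},K_{\rm ds}=O(n)$, then any fixed $\sigma$ and $\Delta_0$ give the orders in Table~\ref{tab:compare}. The choice $\sigma=L$, $\Delta_0=\sqrt{B/L}$ gives
\begin{equation}\label{eq:tuned}
O\big(n\,\Gamma_m(\sqrt{LB}/\epsilon)\big)
\end{equation}
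evaluations for $\epsilon\le\sqrt{LB}$, with a constant independent of $n$, $L$, $B$ and $\epsilon$.

\section{Lower bounds}\label{sec:lower}

We now compare~\eqref{eq:tuned} with arbitrary algorithms. They may be randomized, may know $L$, $B$ and $\epsilon$, and may return points that they have not evaluated. We take $\x_0=0$.

Let $T=LB/\epsilon^2$, and consider single functions $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le B$. Deterministic algorithms need at least $nT/500$ evaluations to find an $\epsilon$-stationary point if $1\le T\le n/\log(en)$~\cite{PTJ}. Randomized algorithms need $\Omega(nT)$ if $T\ge c$ and $n\ge CT\log(2+T)$, for absolute constants $c,C$~\cite{XY}. Taking all objectives equal to $f$ shows that~\eqref{eq:tuned} is optimal for $m\le2$ in these ranges. For $m\ge3$ we use the following bound, in which $n$ need not grow with $1/\epsilon$.

\begin{theorem}\label{thm:lower}
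Let $m\ge2$, $n\ge\max\{m,8\}$ and $0<\epsilon\le\sqrt{LB}/1000$. Suppose that, for every $F$ satisfying Assumption~\ref{ass}, an algorithm makes at most $M$ evaluations and returns an $\epsilon$-stationary front with probability at least $1/2$. Then
\[
M\ge\frac{n}{32\,(m-1)!}\left(\frac{\sqrt{LB}}{1000\,\epsilon}\right)^{m-1}.
\]
This remains true if the objectives are required to be $(L/3)$-strongly convex.
\end{theorem}

\begin{proof}
Rescaling $F$ and $\x$ preserves $\sqrt{LB}/\epsilon$. We may therefore assume $L=3/2$ and $B=3$, so that $\epsilon<1/400$. Put
\[
N=\Big\lfloor\frac1{400\epsilon}\Big\rfloor,\qquad\rho=\frac1{2N}\ge200\epsilon,\qquad W=\W\cap N^{-1}\mathbb Z^m .
\]
Then $|W|=\binom{N+d}{d}\ge(N+1)^d/d!$ and $N+1\ge\sqrt{LB}/(1000\epsilon)$. It suffices to prove $M\ge n|W|/32$.

\emph{The instances.} Regard $\R^m$ as a coordinate subspace of $\R^n$. The balls of radius $\rho$ around the points of $W$ are disjoint. Draw independent uniform unit vectors $u_w\in\R^n$ for $w\in W$. With $\chi(\xi)=\max\{0,1-\|\xi\|^2\}^2$, define
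\[
f_i(\x)=\tfrac12\|\x-e_i\|^2+h(\x),\qquad h(\x)=\frac{\rho}{24}\sum_{w\in W}\chi\Big(\frac{\x-w}{\rho}\Big)\,u_w^T(\x-w).
\]
In the open unit ball, $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le8$. So $\xi\mapsto\chi(\xi)u_w^T\xi$ has a $12$-Lipschitz gradient, which vanishes outside that ball. It follows that $\nabla h$ is $\frac12$-Lipschitz. Each $f_i$ is therefore $\frac12$-strongly convex with a $\frac32$-Lipschitz gradient.

Also $|h|\le1/96$. If $f_i(\x)\le f_i(0)$, then $\|\x-e_i\|\le1.03$. For every $i'$ this gives $\|\x-e_{i'}\|\le2.5$, and hence $|f_{i'}(\x)-f_{i'}(0)|\le3$. Thus Assumption~\ref{ass} holds.

\emph{A front locates every $u_w$.} For $w\in W$ and $0\le\tau\le1$,
\[
\nabla f_w(w-\tau\rho u_w)=\rho\Big(\frac{(1-\tau^2)(1-5\tau^2)}{24}-\tau\Big)u_w .
\]
The bracket vanishes at an absolute constant $\tau_*\in(1/25,1/24)$. So $w-\tau_*\rho u_w$ minimizes $f_w$, and by strong convexity every $\epsilon$-stationary point lies within $2\epsilon$ of it. Let $\hat\x$ be the output and put $\hat u_w=(w-\hat\x(w))/(\tau_*\rho)$. If $\hat\x$ is an $\epsilon$-stationary front, then
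\[
\|\hat u_w-u_w\|\le50\epsilon/\rho\le1/4\qquad\text{for all }w\in W.
\]

\emph{The cost of locating one $u_w$.} Let $q=\lfloor n/8\rfloor$. Let $\mathcal G_w$ be the event that fewer than $q$ evaluations fall in the ball around $w$ and that $\|\hat u_w-u_w\|\le1/4$. Condition on the random seed and on all $u_v$ with $v\ne w$. An evaluation in this ball reveals at most the number $u_w^T(\x-w)$. Other evaluations do not depend on $u_w$.

Stop the algorithm if it is about to make a $q$th evaluation in the ball. Orthonormalize the vectors $\x-w$ queried in the ball, followed by $\hat u_w$ if the algorithm has finished. Pad the result to $q$ orthonormal vectors $a_1,\dots,a_q$. Each $a_i$ is determined by the numbers $a_{i'}^Tu_w$ with $i'<i$. Given these numbers, the remaining component of $u_w$ is uniform on a sphere in the orthogonal complement of $a_1,\dots,a_{i-1}$. The conditional mean of $(a_i^Tu_w)^2$ is thus
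\[
\frac{1-\sum_{i'<i}(a_{i'}^Tu_w)^2}{n-i+1}.
\]
By induction, $\mathbb E(a_i^Tu_w)^2=1/n$ for each $i$. On $\mathcal G_w$, the span of the $a_i$ contains $\hat u_w$, so $\sum_i(a_i^Tu_w)^2\ge15/16$. Markov's inequality gives $\mathbb P(\mathcal G_w)\le16q/(15n)\le2/15$.

\emph{Counting.} Suppose $M\le q|W|/2$. Then at least half of the balls receive fewer than $q$ evaluations. Whenever the algorithm succeeds, at least $|W|/2$ of the events $\mathcal G_w$ therefore occur. By Markov's inequality this has probability at most $4/15$. Hence the algorithm succeeds with probability less than $1/2$ on some instance, a contradiction. So $M>q|W|/2\ge n|W|/32$.
\end{proof}

For $m\ge4$, the complexity of computing an $\epsilon$-stationary front is thus $\Theta\big(n(\sqrt{LB}/\epsilon)^{m-1}\big)$ throughout the range of Theorem~\ref{thm:lower}, with constants depending on $m$. This order is the same for deterministic and randomized algorithms, and for nonconvex and strongly convex objectives. For $m=3$ the upper and lower bounds differ by a factor of order $\log^2(\sqrt{LB}/\epsilon)$.

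\section{Conclusion and future research}\label{sec:concl}

We extended the gradient limit for TR--DS switching from one objective to all weighted sums of several objectives, and removed the assumptions on the models. With a suitable choice of the next weight, the total number of evaluations has the optimal exponent $\max\{2,m-1\}$.

We do not know whether a logarithmic factor is necessary for three objectives. The dependence of the constants on $m$ has not been optimized. Our bounds count evaluations only, and the networks come from semidefinite programs whose size is polynomial in the number of weights. A cheaper construction would be useful for fine grids. We have not tested the method numerically.

\end{document}
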